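\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Imperfect Blocking of Particulate Streams and the Exact Spectrum of the Ising Chain with $R$ Equivalent Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two particles that meet in a narrow channel may jam it, but they may also pass. We study this situation in discrete time, with a constant transit time of $R$ steps. One-way flow maps to the antiferromagnetic Ising chain with equal couplings at all distances $1,\dots,R$, and saturated two-way flow maps to the ferromagnetic one. We prove that this chain is integrable. For every $R$, every nonzero coupling and every magnetic field, the $2^R$ eigenvalues of its transfer matrix are given, with their multiplicities, by the solutions of $R$ explicit quadratic equations.

For the ferromagnet, the free energy is the optimum of a convex problem in $R$ variables. It is also the limit of an iteration that takes $O(R^2)$ arithmetic operations per step. The error after $n$ steps is at most $\min(e^{-2|h|n},1/n)$ in the reduced field $h$, uniformly in the range and the coupling. For the antiferromagnet, the free energy is an exponentially convergent limit over real Bethe roots. These results give the decay rate of the survival probability for both flows. For one-way flow they locate the mean time to blockage within one transit time, and so bound the steady state throughput on both sides.

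\medskip
\noindent{\bf Keywords:} exact results; blocking; Ising model; integrable systems
\end{abstract}

\section{Introduction}

Pores, corridors and single-lane roads can fail when several objects use them at once. Gabrielli, Talbot and Viot \cite{GTV} solved two models of this kind with a constant transit time. In the concurrent model any two particles in the channel block it. In the countercurrent model only two opposing particles do. Later work added reopening of the channel \cite{BTV} and larger capacities \cite{Barre}. Page, Resing, Viot and Talbot \cite{Page} studied the optimal throughput, for any capacity when the transit time is exponential, and for blockage by two particles when it is constant.

A constant transit time is difficult because an open channel remembers when each of its particles entered. This is why the exact solutions in \cite{Barre} stop at blockage by three particles. The same difficulty arises in the two original models as soon as an encounter causes a jam only with some probability, since the open channel can then hold many particles.

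In discrete time, these imperfect blocking models are equivalent to the Ising chain in which each spin is coupled equally to $R$ neighbors on either side. This is the one-dimensional equivalent-neighbor model \cite{DD}. It interpolates between Ising's chain, $R=1$, and mean-field theory, $R\to\infty$ \cite{LP}. Between these limits, the standard exact method uses a transfer matrix whose size is exponential in $R$ \cite{Dobson}, and we know of no solution for general $R$. For the ferromagnet there are general approximation algorithms. One is randomized \cite{JS}; another is deterministic in a nonzero field, with an exponent that depends on the number of neighbors \cite{LSS}.

Below we reduce the whole spectrum to $R$ quadratic equations, for either sign of the coupling and any field (Theorem \ref{th:spec}). We then identify the dominant eigenvalue for the ferromagnet (Theorem \ref{th:ferro}) and for the antiferromagnet (Theorem \ref{th:anti}). The main idea is to join the exit of the channel to its entrance through a reservoir. The reservoir content records how many particles are inside, so the interaction of range $R$ becomes a local rule at one site of a ring. This ring turns out to be a six-vertex model.

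Once that identification is made, we use established tools. The reservoir is a degenerate Bazhanov--Stroganov operator \cite{BS}, and the functional relation comes from fusion \cite{KRS}. Describing a spectrum by quadratic relations goes back to Sklyanin's separation of variables \cite{Skl,Nic,Cao}. Section \ref{sec:anti} uses Hall--Littlewood identities \cite{Mac} and the convexity argument of Yang and Yang \cite{YY}. The sum over words that appears below is a two-variable unicellular LLT polynomial, for which a different vertex model is given in \cite{CGKM}.

\section{Models of Imperfect Blockage}

Time is divided into slots. Particles that enter in slots $i<j$ meet if $j-i\le R$. Let $\sigma_1,\sigma_2,\ldots\in\{0,1\}$ be independent, each equal to $1$ with probability $\lambda\in(0,1)$. Let $n_{ab}$ count the pairs $i<j\le\ell$ with $j-i\le R$, $\sigma_i=a$ and $\sigma_j=b$. The channel is initially empty, and $p_s(\ell)$ is the probability that it is still open after $\ell$ slots.

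{\bf Concurrent Flow.} A particle enters in slot $i$ if $\sigma_i=1$. Each pair that meets passes, independently, with probability $\alpha\in(0,1)$. Otherwise the channel blocks when the later particle enters. Thus $p_s(\ell)=\mathbb E\,\alpha^{n_{11}}$.

{\bf Saturated Countercurrent Flow.} One particle enters in every slot, and $\sigma_i$ specifies from which end. Only opposing pairs can jam, again passing with probability $\alpha$. Thus $p_s(\ell)=\mathbb E\,\alpha^{n_{10}+n_{01}}$.

{\bf Transfer Matrix.} Both $n_{11}+n_{10}$ and $n_{11}+n_{01}$ differ from $R\sum_i\sigma_i$ by at most $R^2$. Up to factors bounded above and below uniformly in $\ell$, each survival probability is therefore $(1-\lambda)^\ell\sum_\sigma y^{\sum_i\sigma_i}t^{n_{10}}$, where
\begin{equation}\label{eq:dict}
(t,y)=\Big(\frac1\alpha,\frac{\lambda\alpha^R}{1-\lambda}\Big)\ \text{(concurrent)},\qquad
(t,y)=\Big(\alpha^2,\frac{\lambda}{1-\lambda}\Big)\ \text{(countercurrent)}.
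\end{equation}
From now on $\sigma=(\sigma_1,\dots,\sigma_R)$ denotes the last $R$ symbols, newest first, and $|\sigma|$ denotes their sum. The nonzero entries of the $2^R\times2^R$ transfer matrix are
\begin{equation}\label{eq:V}
V\big(\sigma;\,0,\sigma_1,\dots,\sigma_{R-1}\big)=t^{|\sigma|},\qquad
V\big(\sigma;\,1,\sigma_1,\dots,\sigma_{R-1}\big)=y .
\end{equation}
For $t,y>0$ all entries of $V^R$ are positive. Hence the dominant eigenvalue $\Lambda_*(t,y)$ is positive and simple, and
\begin{equation}\label{eq:rho}
\rho:=\lim_{\ell\to\infty}p_s(\ell)^{1/\ell}=(1-\lambda)\Lambda_* .
\end{equation}

{\bf The Ising Chain.} On a ring of $\ell>2R$ sites one has $n_{10}=n_{01}$. With spins $S_i=\pm1$, $t=e^{-4J}$ and $y=e^{2h}$, it follows that
\begin{equation}\label{eq:ising}
\sum_S\exp\Big(J\sum_{i=1}^{\ell}\sum_{d=1}^RS_iS_{i+d}+h\sum_{i=1}^{\ell}S_i\Big)
=e^{(JR-h)\ell}\,\mathrm{Tr}\,V^\ell .
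\end{equation}
The free energy per spin, in units of the temperature, is $h-JR-\ln\Lambda_*$. Spin reversal gives
\begin{equation}\label{eq:flip}
\Lambda_*(t,y)=y\,\Lambda_*(t,1/y),
\end{equation}
so it suffices to find $\Lambda_*$ for $y\le1$. Throughout, we write $q=1/t$.

\section{Spectrum of the Transfer Matrix}\label{sec:spec}

For $\pi=(\pi_0,\dots,\pi_{R-1})$ and $0\le k<R$, define
\begin{align}
r_k(\pi)&=\sum_{j=0}^{R-1-k}\binom{R-1-k}{j}(1-t)^jt^{R-k-j}\,\pi_{k+j},\label{eq:r}\\
w_k&=\sum_{j=k+1}^R\binom Rj(1-t)^jt^{R-j},\\
\Lambda(\pi)&=1+y-y\sum_{k=0}^{R-1}w_k\pi_k .\label{eq:Lam}
\end{align}

\begin{theorem}\label{th:spec}
Let $R\ge1$, and let $t\ne0,1$ and $y\ne0$ be complex numbers. The $R$ quadratic equations
\begin{equation}\label{eq:quad}
\Lambda(\pi)\,\pi_n=\delta_{n,0}+y\sum_{k=0}^{n-1}r_k(\pi)\,\pi_{n-1-k},\qquad 0\le n<R,
\end{equation}
have exactly $2^R$ solutions in $\mathbb C^R$, counted with multiplicity, and
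\begin{equation}\label{eq:char}
\det(x-V)=\prod_{\text{solutions }\pi}\big(x-\Lambda(\pi)\big).
\end{equation}
\end{theorem}

In particular, the trace in Eq.~(\ref{eq:ising}) equals $\sum_\pi\Lambda(\pi)^\ell$. The proof occupies the next four subsections.

\subsection{Closing the Channel into a Ring}

In the basis $00,01,10,11$, let
\begin{equation}
L(u)=\begin{pmatrix}
1-qu&0&0&0\\
0&q(1-u)&1-q&0\\
0&(1-q)u&1-u&0\\
0&0&0&1-qu
\end{pmatrix}.
\end{equation}
This is the six-vertex solution of the Yang--Baxter equation \cite{Baxter,Jimbo},
\begin{equation}\label{eq:YB}
L_{ab}(u/v)L_{ai}(u)L_{bi}(v)=L_{bi}(v)L_{ai}(u)L_{ab}(u/v).
\end{equation}
The subscripts indicate the two-state spaces on which $L$ acts: $a$ and $b$ are auxiliary, and $i$ is a site of the channel. Row indices describe initial states, as in Eq.~(\ref{eq:V}). Two special values will be needed. First, $L(1)=(1-q)P$, where $P$ exchanges the two spaces. Second, $L(t)$ has rank one, and all its rows are multiples of $\beta=(0,1,-1,0)$.

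The reservoir has states $m\in\mathbb Z$. Define $\langle m|Z=q^m\langle m|$ and $\langle m|X=\langle m+1|$, so that $XZ=qZX$, and put
\begin{equation}
K(u)=\begin{pmatrix}Z&yX^{-1}\\ uZX&y\end{pmatrix}.
\end{equation}
Direct multiplication (see the Appendix) gives
\begin{equation}\label{eq:LKK}
L_{ab}(u/v)K_a(u)K_b(v)=K_b(v)K_a(u)L_{ab}(u/v).
\end{equation}

Introduce nonzero parameters $\theta_1,\dots,\theta_R$, to be set equal to $1$ later, and let
\begin{equation}
U_a(u)=L_{a1}(u/\theta_1)\cdots L_{aR}(u/\theta_R)K_a(u),\qquad T(u)=\mathrm{Tr}_a\,U_a(u).
\end{equation}
The operator $T(u)$ conserves $m+|\sigma|$. We restrict it to the $2^R$ states with $m=-|\sigma|$. It has four properties.

\begin{enumerate}
\item[(i)] The matrices $T(u)$ commute with one another. Indeed, by Eqs.~(\ref{eq:YB}) and (\ref{eq:LKK}), $U$ satisfies the same exchange relation as $K$. Since $L(u/v)$ is invertible for generic $u/v$, the claim follows on taking the trace over $a$ and $b$.

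\item[(ii)] $T(u)$ is a polynomial of degree at most $R$. The only entry of $K$ that contains $u$ takes the auxiliary state from $1$ to $0$. In the trace it must be accompanied by a transition from $0$ to $1$ at some site, and that weight does not contain $u$.

\item[(iii)] $T(0)=1+y$. At $u=0$ all factors are upper triangular in the auxiliary space, and the two diagonal products are $q^{|\sigma|+m}=1$ and $y$.

\item[(iv)] If all $\theta_i=1$, then $T(1)=(1-q)^RV$. The exchanges put the initial auxiliary symbol on site $1$, shift the word by one place, and carry $\sigma_R$ to the reservoir. The reservoir must return the initial auxiliary symbol. Whatever the value of $\sigma_R$, it does so with weight $q^m=t^{|\sigma|}$ for the symbol $0$, and with weight $y$ for the symbol $1$.
\end{enumerate}

\subsection{A Functional Relation}

Let $D(u)=\prod_i(u-\theta_i)$. We show that
\begin{equation}\label{eq:fusion}
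T(tu)T(u)\equiv\Delta(u)\pmod{D(u)},\qquad
\Delta(u)=y(1-tu)\prod_{i=1}^R\Big(1-\frac{tu}{\theta_i}\Big)\Big(1-\frac{qu}{\theta_i}\Big).
\end{equation}
The left side is the trace over $a$ and $b$ of $F_1\cdots F_RF_K$, where
\[
F_i=L_{ai}(tu/\theta_i)L_{bi}(u/\theta_i),\qquad F_K=K_a(tu)K_b(u).
\]
Regard each factor $F$ as a $4\times4$ matrix with operator entries. Equations (\ref{eq:YB}) and (\ref{eq:LKK}), with ratio of arguments $t$, imply $\beta F=\delta\,\beta$, where $\delta=F_{01,01}-F_{10,01}$.

For the reservoir, $\delta_K=y(1-tu)Z$. For site $i$, put $v=u/\theta_i$. The operator $\delta_i$ is diagonal. Its value is $(1-v)^2-(1-q)^2tv$ if $\sigma_i=0$, and $(q-v)(1-qv)$ if $\sigma_i=1$. In both cases
\[
\delta_i=q^{\sigma_i}(1-tv)(1-qv).
\]
The product of all the $\delta$'s is $\Delta(u)$, because $m+|\sigma|=0$.

In a basis of row vectors beginning with $\beta$, each factor is block triangular. Its diagonal blocks are $\delta$ and a $3\times3$ matrix. Hence $T(tu)T(u)-\Delta(u)$ is the trace of the product of these $3\times3$ blocks. At $u=\theta_i$,
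\[
F_i=(1-q)L_{ai}(t)P_{bi}=(1-q)P_{bi}L_{ab}(t).
\]
Every row of this matrix is an operator multiple of $\beta$, so its $3\times3$ block vanishes. This proves Eq.~(\ref{eq:fusion}) for distinct $\theta_i$. The remainder modulo $D$ is continuous in the $\theta_i$, so the relation holds in general.

\subsection{Completeness}

By (i), the coefficients of $T(u)$ can be triangularized simultaneously. By (ii), (iii) and Eq.~(\ref{eq:fusion}), each of the $2^R$ diagonal entries is a polynomial $f$ satisfying
\begin{equation}\label{eq:f}
\deg f\le R,\qquad f(0)=1+y,\qquad f(tu)f(u)\equiv\Delta(u)\pmod{D(u)}.
\end{equation}
These are $R$ quadratic equations for the $R$ free coefficients of $f$. Fix $t\neq0,1$, and let $\Omega$ be the set of $(y,\theta)$ with $y\in\mathbb C$, $\theta_i\ne0$ and $\theta_i\ne t\theta_j$ for all $i,j$. It contains the points at which all $\theta_i=1$.

On $\Omega$ the system has no solution at infinity. Such a solution would be a nonzero polynomial $g$ of degree at most $R$, with $g(0)=0$, such that $D(u)$ divides $g(tu)g(u)$. The sets $\{\theta_i\}$ and $\{t\theta_i\}$ are disjoint, so $g$ would have at least $R$ nonzero roots, counted with multiplicity. Together with the root at $0$, this is impossible. By B\'ezout's theorem there are exactly $2^R$ solutions with multiplicity. They stay locally bounded, and as a multiset they vary continuously on $\Omega$.

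Now take a point of $\Omega$ with $y=0$ and distinct $\theta_i$. The second column of $K$ vanishes, so the auxiliary state starts at $0$. At the first site where the word changes, a $1$ is therefore replaced by a $0$. Thus $T(u)$ is triangular in lexicographic order, with diagonal entries
\[
q^{-|\sigma|}\prod_i\big(q^{\sigma_i}-qu/\theta_i\big)=\prod_i\big(1-q^{1-\sigma_i}u/\theta_i\big).
\]
These $2^R$ polynomials are distinct. Choose $u_0$ at which their values are distinct. The discriminant of the characteristic polynomial of $T(u_0)$ is then a nonzero polynomial in $y$ and the $1/\theta_i$.

On a dense subset of $\Omega$, the diagonal entries consequently give $2^R$ distinct solutions of Eq.~(\ref{eq:f}), and hence all of them. By continuity,
\begin{equation}\label{eq:complete}
\det\big(x-T(u)\big)=\prod_{f\text{ solving }(\ref{eq:f})}\big(x-f(u)\big)
\end{equation}
everywhere on $\Omega$, with multiplicities.

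\subsection{Explicit Form of the Equations}

Set all $\theta_i=1$ and $s=1-u$, and let $y\neq0$. Given $\pi$, define a linear functional on polynomials of degree at most $R$ in a variable $\xi$ by
\[
\langle1\rangle=1,\qquad\langle(1-\xi)\xi^k\rangle=\pi_k\quad(0\le k<R).
\]
Let $W=t+(1-t)\xi$. Then $W-\xi=t(1-\xi)$ and $1-W^R=(1-\xi)\sum_kw_k\xi^k$, so
\begin{equation}\label{eq:umbral}
r_k(\pi)=\langle(W-\xi)\xi^kW^{R-1-k}\rangle,\qquad\Lambda(\pi)=1+y\langle W^R\rangle .
\end{equation}
Define
\begin{equation}
f_\pi(u)=(1-qu)^R+y\left\langle\frac{qu(1-qu)^RW^{R+1}+(1-\xi)(1-u)^{R+1}}{1-\xi+qu\xi}\right\rangle .
\end{equation}
The denominator is irreducible and equals $q(W-s\xi)$. Where it vanishes, we have $W=(1-u)\xi$, $(1-qu)\xi=1$ and $1-\xi=-qu\xi$, so the numerator vanishes too. The fraction is therefore a polynomial, of degree at most $R$ in each of $u$ and $\xi$. It equals $1$ at $u=0$, so $f_\pi(0)=1+y$.

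Modulo $s^R$, the fraction equals $(1-qu)^R(1-s)\sum_{k<R}s^k\xi^kW^{R-k}$. Equation (\ref{eq:umbral}) then gives
\begin{equation}\label{eq:near1}
f_\pi(u)\equiv(1-qu)^R\Big(\Lambda(\pi)-y\sum_kr_k(\pi)s^{k+1}\Big)\pmod{s^R}.
\end{equation}
When $u$ is replaced by $tu$, the factor $1-qu$ becomes $s$ and the denominator becomes $1-s\xi$. Hence
\begin{equation}\label{eq:neart}
f_\pi(tu)\equiv y(1-tu)^{R+1}\sum_k\pi_ks^k\pmod{s^R}.
\end{equation}

Equation (\ref{eq:neart}) shows that the affine map $\pi\mapsto f_\pi$ is injective. It is therefore a bijection onto the polynomials of degree at most $R$ with constant term $1+y$. The product of the prefactors in Eqs.~(\ref{eq:near1}) and (\ref{eq:neart}) is $\Delta(u)$, which is invertible modulo $s^R$. Thus Eq.~(\ref{eq:f}) is equivalent, with the same multiplicities, to
\begin{equation}\label{eq:gen}
\Big(\Lambda(\pi)-y\sum_kr_k(\pi)s^{k+1}\Big)\sum_k\pi_ks^k\equiv1\pmod{s^R}.
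\end{equation}
Comparing coefficients gives Eq.~(\ref{eq:quad}). Finally, $f_\pi(1)=(1-q)^R\Lambda(\pi)$. Equation (\ref{eq:complete}) at $u=1$, together with (iv), gives Eq.~(\ref{eq:char}). \hfill$\square$

\subsection{$R=1,2,3$}

The equation with $n=0$ says that $\Lambda\pi_0=1$. In terms of $a_n=\Lambda\pi_n$, with $a_0=1$, the system becomes
\begin{equation}\label{eq:a}
\frac{y}{\Lambda^2}\sum_{k<n}r_k(a)\,a_{n-1-k}=a_n\quad(1\le n<R),\qquad
\Lambda+\frac y\Lambda\sum_{k<R}w_ka_k=1+y .
\end{equation}
For $R=1$ this is $\Lambda^2-(1+y)\Lambda+y(1-t)=0$, the nearest-neighbor result. For $R=2$, eliminating $a_1$ gives
\[
\big(\Lambda^2-(1+y)\Lambda+y(1-t^2)\big)\big(\Lambda^2-yt(1-t)\big)+y^2t^2(1-t)^2=0.
\]
For $R=3$, $t=1/2$ and $y=1$, one solution is $a_1\approx0.0936$, $a_2\approx0.0274$, $\Lambda\approx1.2734$. This agrees with the dominant eigenvalue computed directly from the transfer matrix.

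\section{Countercurrent Flow and the Ferromagnetic Chain}

For $0<t<1$, all the coefficients in $r_k$ and all the $w_k$ are positive. This lets us select the dominant solution without examining the others. Let
\[
\mathcal S=\Big\{\pi\in\mathbb R^R:\ \pi_k\ge0,\ \sum_k\pi_k\le1\Big\},
\]
and define $\pi'=\Phi(\pi)$ by
\begin{equation}\label{eq:Phi}
\sum_{k<R}\pi'_ks^k\equiv\Big(\Lambda(\pi)-y\sum_kr_k(\pi)s^{k+1}\Big)^{-1}\pmod{s^R}.
\end{equation}
One evaluation of $\Phi$ takes $O(R^2)$ arithmetic operations. By Eq.~(\ref{eq:gen}), its fixed points solve Eq.~(\ref{eq:quad}).

\begin{theorem}\label{th:ferro}
Let $R\ge1$ and $0<t<1$.

\noindent{\rm(a)} For $0<y\le1$, Eq.~(\ref{eq:quad}) has exactly one solution $\pi^*$ in $\mathcal S$, and $\Lambda_*=1/\pi_0^*$. From any $\pi\in\mathcal S$, the iterates $\pi^{(n)}=\Phi^n(\pi)$ converge to $\pi^*$, and for $n\ge1$
\begin{equation}\label{eq:rate}
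\big|\ln\Lambda_*+\ln\pi_0^{(n)}\big|\le\frac{y^n}{1+y+\dots+y^{n-1}}\le\min\Big(y^n,\frac1n\Big).
\end{equation}

\noindent{\rm(b)} For every $y>0$, $\Lambda_*$ is the largest $\Lambda>0$ for which there exist $a_0=1$ and $a_1,\dots,a_{R-1}>0$ with
\begin{equation}\label{eq:gp}
\frac{y}{\Lambda^2a_n}\sum_{k<n}r_k(a)\,a_{n-1-k}\le1\quad(1\le n<R),\qquad
\Lambda+\frac y\Lambda\sum_{k<R}w_ka_k\le1+y .
\end{equation}
This is a convex problem in the $R$ variables $\ln\Lambda,\ln a_1,\dots,\ln a_{R-1}$.
\end{theorem}

{\bf Monotonicity.} For $\pi\in\mathcal S$, put $C_k(\pi)=\pi_0+\dots+\pi_k$, so that $\langle\xi^{k+1}\rangle=1-C_k$. Also put
\[
b_k=y\langle\xi^kW^{R-k}\rangle,\qquad0\le k\le R.
\]
The coefficients of $W$ are positive. Hence each $b_k$ is nonnegative and is a nonincreasing function of $C_0,\dots,C_{R-1}$. By Eq.~(\ref{eq:umbral}), $b_k-b_{k+1}=yr_k\ge0$ and $\Lambda(\pi)=1+b_0$.

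Consider a compound Poisson process that jumps by $k$ at rate $b_{k-1}-b_k$ for $1\le k<R$, and by $R$ at rate $b_{R-1}$. Let $N$ be its value at an independent exponential time of mean $1$. Then
\begin{equation}\label{eq:N}
\mathbb E\,s^N\equiv\Big(1+b_0-y\sum_kr_ks^{k+1}\Big)^{-1}\pmod{s^R}.
\end{equation}
Thus $\Phi(\pi)_k=\mathbb P(N=k)$ for $k<R$, and $\Phi$ maps $\mathcal S$ into itself.

All these processes can be built from one planar Poisson process of unit intensity, by letting a point at height $x>0$ produce a jump of size $\#\{k<R:x<b_k\}$. In this coupling, $N$ increases with the $b_k$. Therefore, with inequalities understood componentwise,
\begin{equation}\label{eq:mono}
C(\tilde\pi)\ge C(\pi)\quad\Longrightarrow\quad C(\Phi\tilde\pi)\ge C(\Phi\pi).
\end{equation}

{\bf Convergence.} Let $0\le c\le1$. Replacing $\pi$ by $(1-c)\pi$ changes $b_0$ to $(1-c)b_0+cy$ and $r_k$ to $(1-c)r_k$. The right side of Eq.~(\ref{eq:N}) becomes
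\[
\frac1{1+cy}\Big(1+\frac{1-c}{1+cy}\Big[b_0-y\sum_kr_ks^{k+1}\Big]\Big)^{-1}.
\]
Apart from the first factor, this describes the same process with all its rates multiplied by a number at most $1$, which can only decrease $N$. Combining this with Eq.~(\ref{eq:mono}) gives
\begin{equation}\label{eq:contract}
C(\tilde\pi)\ge(1-c)\,C(\pi)\quad\Longrightarrow\quad
C(\Phi\tilde\pi)\ge\Big(1-\frac{cy}{1+cy}\Big)C(\Phi\pi).
\end{equation}
Every pair in $\mathcal S$ satisfies the hypothesis with $c=1$. By induction,
\begin{equation}\label{eq:cn}
C(\Phi^n\tilde\pi)\ge(1-c_n)\,C(\Phi^n\pi),\qquad c_n=\frac{y^n}{1+y+\dots+y^n}.
\end{equation}

For $0\le y\le1$ we have $c_n\le1/(n+1)$. The nested compact sets $\Phi^n(\mathcal S)$ therefore shrink to a point $\pi^*(y)$, uniformly in $y$. This is the unique fixed point in $\mathcal S$. It is continuous in $y$, being a uniform limit of continuous functions. Apply Eq.~(\ref{eq:cn}) to $\pi$ and $\pi^*$ in both orders, and keep the component $k=0$. The result is
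\begin{equation}\label{eq:err}
\big|\ln\pi_0^{(n)}-\ln\pi_0^*\big|\le-\ln(1-c_n)\le\frac{y^n}{1+y+\dots+y^{n-1}} .
\end{equation}

{\bf Identification of the Eigenvalue.} By Theorem \ref{th:spec}, $1/\pi_0^*(y)$ is an eigenvalue of $V$ for $0<y\le1$. At $y=0$ it equals $1$. The spectrum of $V$ at $y=0$ is $1,0,\dots,0$, because every word reaches the zero word within $R$ steps.

The dominant eigenvalue is thus simple for all $y\in[0,1]$. A continuous choice of eigenvalue agrees with a simple eigenvalue branch on a set that is both open and closed. Here that set contains $0$, so $1/\pi_0^*=\Lambda_*$ on all of $[0,1]$. With Eq.~(\ref{eq:err}), this proves (a).

{\bf Variational Principle.} For $y\le1$, the vector $a=\Lambda_*\pi^*$ is nonnegative and solves Eq.~(\ref{eq:a}). It is strictly positive, since $a_n\ge y\Lambda_*^{-2}t^Ra_{n-1}$. Hence $\Lambda_*$ is feasible in Eq.~(\ref{eq:gp}). The constraints are invariant under $(\Lambda,y)\mapsto(\Lambda/y,1/y)$, so Eq.~(\ref{eq:flip}) gives feasibility for $y>1$ as well.

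Conversely, let $(\Lambda,a)$ be feasible. For $0\le\omega\le y/\Lambda^2$, start from $\hat a=(1,0,\dots,0)$ and iterate
\[
\hat a_n\ \longleftarrow\ \omega\sum_{k<n}r_k(\hat a)\,\hat a_{n-1-k}\qquad(1\le n<R).
\]
The iterates are polynomials in $\omega$ whose coefficients are nonnegative and nondecreasing from one iterate to the next. Their values are bounded by $a$. The limit $\hat a(\omega)\le a$ is therefore a fixed point, given by power series with nonnegative coefficients that converge on the closed interval. In particular, it is continuous there.

The function
\[
x\longmapsto x+\frac yx\sum_kw_k\,\hat a_k(y/x^2)
\]
is continuous on $[\Lambda,\infty)$, is at most $1+y$ at $x=\Lambda$, and tends to infinity. It equals $1+y$ at some $x\ge\Lambda$. This gives a solution of Eq.~(\ref{eq:a}), so $x$ is an eigenvalue of $V$ by Theorem \ref{th:spec}. Hence $\Lambda\le x\le\Lambda_*$.

Finally, in logarithmic variables each left side in Eq.~(\ref{eq:gp}) is a sum of exponentials of affine functions, and so is convex. This proves (b). \hfill$\square$

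\section{Concurrent Flow and the Antiferromagnetic Chain}\label{sec:anti}

For $t>1$ the coefficients in Eq.~(\ref{eq:r}) alternate in sign. We identify the dominant eigenvalue by giving the ring a finite stock of $n$ particles. The resulting matrix has an explicit positive eigenvector.

\begin{theorem}\label{th:anti}
Let $t=1/q>1$, $0<y\le1$ and $n>R$. Put $z=yt^R$ and $x_j=(1+tp_j)/(1+p_j)$. The equations
\begin{equation}\label{eq:bethe}
x_j^R(x_j-1)=z(1-q)\prod_{l\ne j}\frac{p_j-qp_l}{p_j-tp_l},\qquad1\le j\le n,
\end{equation}
have exactly one solution with $0<p_{j+1}<qp_j$ for $1\le j<n$. For this solution,
\begin{equation}\label{eq:antibound}
\prod_{j=1}^nx_j\le\Lambda_*\le\frac1{1-q^{n-R}}\prod_{j=1}^nx_j .
\end{equation}
\end{theorem}

\subsection{Proof of Theorem \ref{th:anti}}

{\bf Existence and Uniqueness.} Put $v_j=\ln p_j$, and write $\varphi(v_j)=\ln[x_j^R(x_j-1)]$. The function $\varphi$ increases strictly from $-\infty$ to $\ln[t^R(t-1)]$. Since $y\le1$, each number $\kappa_j=\ln[z(1-q)q^{2j-2}]$ lies in its range. For $d>\ln t$, let
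\[
g(d)=\ln\frac{1-qe^{-d}}{1-te^{-d}},\qquad G(d)=\int_d^\infty g(v)\,dv .
\]
The function $g$ is positive, decreasing and integrable, and it diverges as $d\downarrow\ln t$.

In the region $v_j-v_{j+1}>\ln t$, the factor with index $l$ in Eq.~(\ref{eq:bethe}) equals $e^{g(v_j-v_l)}$ if $l>j$, and $q^2e^{-g(v_l-v_j)}$ if $l<j$. The solutions are therefore the critical points of
\begin{equation}
Y(v)=\sum_j\int_0^{v_j}\big(\varphi(v')-\kappa_j\big)\,dv'+\sum_{j<l}G(v_j-v_l).
\end{equation}
This function is continuous and strictly convex on the closed region, and it tends to infinity with $|v|$. Its minimum is interior, because the derivative from a boundary point toward an interior point is $-\infty$. Hence there is exactly one critical point.

{\bf The Truncated Matrix.} Describe a word with $k$ particles by their remaining times $R\ge d_1>\dots>d_k\ge1$, where a particle on site $i$ has remaining time $R+1-i$. Conjugate $V$ by the diagonal matrix with entries $t^{\sum_i d_i}$. This gives a matrix $V'$ in which an empty slot has weight $1$ and an entry has weight $zq^k$. Let $V_n$ be the same matrix with entry weight $z(q^k-q^n)$. Entry by entry,
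\begin{equation}\label{eq:sandwich}
(1-q^{n-R})V'\le V_n\le V'.
\end{equation}
Its action on a vector $\psi$ is
\begin{equation}\label{eq:action}
(V_n\psi)(d)=\psi(d-1)+z(q^k-q^n)\,\psi(R,d-1).
\end{equation}
Here $d-1$ means that every remaining time is reduced by one, and a zero is deleted.

{\bf A Positive Eigenvector.} Let $c_{jl}=(p_j-qp_l)/(p_j-p_l)$ and $[k]=(1-q^k)/(1-q)$. The spacing of the roots makes every $c_{jl}$ positive. For any nonempty set $B$ of indices,
\begin{align}
\sum_{j\in B}\ \prod_{l\in B\setminus\{j\}}c_{jl}&=[\,|B|\,],\label{eq:I1}\\
\sum_{j\in B}(x_j-1)\prod_{l\in B\setminus\{j\}}tc_{lj}&=\prod_{l\in B}x_l-1.\label{eq:I2}
\end{align}
The first identity is the partial fraction expansion of $\prod_{l\in B}(p-qp_l)/(p-p_l)$ evaluated at $p=0$. The second is that of $\prod_{l\in B}(p-tp_l)/(p-p_l)$ evaluated at $p=-1$.

For a sequence $I=(j_1,\dots,j_k)$ of distinct indices, put
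\begin{equation}
A(I)=\prod_{i=1}^k\Big(\frac1{[n-i+1]}\prod_{l\notin\{j_1,\dots,j_i\}}c_{j_il}\Big),\qquad
\psi(d)=\sum_IA(I)\prod_{i=1}^kx_{j_i}^{-d_i}.
\end{equation}
The vector $\psi$ is positive. By Eq.~(\ref{eq:I1}), $\sum_{j\notin I}A(I,j)=A(I)$. Deleting a final argument equal to zero therefore leaves $\psi$ unchanged.

Let $B$ be the complement of $I$, and let $j\in B$. The definition gives
\[
A(j,I)=\frac{A(I)}{[n-k]}\ \frac{\prod_{l\ne j}c_{jl}}{\prod_{l\in I}c_{lj}} .
\]
Each factor in Eq.~(\ref{eq:bethe}) equals $qc_{jl}/c_{lj}$, and $q^k-q^n=q^k(1-q)[n-k]$. It follows that
\[
z(q^k-q^n)\,x_j^{-R}A(j,I)=A(I)\,(x_j-1)\prod_{l\in B\setminus\{j\}}tc_{lj}.
\]
By Eq.~(\ref{eq:I2}), the sum over $j\in B$ is $A(I)\big(\prod_{l\in B}x_l-1\big)$. Substitution in Eq.~(\ref{eq:action}) gives
\[
(V_n\psi)(d)=\sum_IA(I)\prod_{i=1}^kx_{j_i}^{1-d_i}\prod_{l\notin I}x_l=\Big(\prod_{j=1}^nx_j\Big)\psi(d).
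\]
Since $\psi$ is positive, $\prod_jx_j$ is the spectral radius of $V_n$. Equation (\ref{eq:sandwich}) now gives Eq.~(\ref{eq:antibound}). \hfill$\square$

\subsection{Mean Time to First Blockage and Throughput}

For concurrent flow, Theorem \ref{th:anti} and Eqs.~(\ref{eq:dict}), (\ref{eq:rho}) and (\ref{eq:flip}) determine $\rho$. This number also controls the survival probability at finite times:
\begin{equation}\label{eq:surv}
\rho^\ell\le p_s(\ell)\le\min\big(1,\rho^{\ell-R}\big).
\end{equation}

For the lower bound, ignore the encounters between two consecutive blocks of slots. This gives $p_s(\ell+\ell')\le p_s(\ell)p_s(\ell')$, and hence $\rho=\inf_\ell p_s(\ell)^{1/\ell}<1$.

For the upper bound, take $\ell>R$. Cover $M(\ell-R)+R$ slots by $M$ blocks of length $\ell$, with consecutive blocks sharing $R$ slots. Every encounter lies within at least one block, so $\alpha^{n_{11}}$ is at least the product of the block weights. These weights are decreasing functions of the independent arrivals. Harris' inequality \cite{Harris} states that such functions are positively correlated. Thus $p_s(M(\ell-R)+R)\ge p_s(\ell)^M$, and the bound follows as $M\to\infty$.

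Summing Eq.~(\ref{eq:surv}) bounds the mean time to first blockage, $\nu=\sum_{\ell\ge0}p_s(\ell)$:
\begin{equation}
\frac1{1-\rho}\le\nu\le\frac1{1-\rho}+R .
\end{equation}
Suppose now, as in \cite{BTV,Page}, that a blocked channel rejects arrivals for a time of mean $\tau_b$, releases its contents and reopens empty. By Wald's identity, an open period admits $\lambda\nu$ particles on average. The steady state throughput, including the released particles, is therefore $j=\lambda\nu/(\nu+\tau_b)$. It satisfies
\begin{equation}
\frac{\lambda}{1+\tau_b(1-\rho)}\le j\le\frac{\lambda\,[1+R(1-\rho)]}{1+(R+\tau_b)(1-\rho)} .
\end{equation}
The ratio of these bounds is at most $1+R(1-\rho)$. It is close to $1$ whenever the channel stays open for many transit times on average.

\section{Conclusion}

Closing a channel into a ring places the Ising chain with $R$ equivalent neighbors in a commuting family of six-vertex transfer matrices. Its $2^R$ eigenvalues are then given by $R$ quadratic equations, for either sign of the coupling and any field. The free energy follows from a convex problem in $R$ variables for the ferromagnet, and from real Bethe roots for the antiferromagnet. The same results give the decay rates of saturated countercurrent flow and of concurrent flow with imperfect blocking.

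We have not computed the amplitudes of the individual eigenvalues in $p_s(\ell)$. For this reason the mean blockage time and the throughput of concurrent flow are bounded here rather than evaluated. Those amplitudes, and countercurrent flow with empty slots, are natural next problems.

\section{Appendix: Exchange Relation for the Reservoir}

Write $\mathsf a=Z$, $\mathsf b=yX^{-1}$ and $\mathsf c=ZX$, so that the rows of $K(u)$ are $(\mathsf a,\mathsf b)$ and $(u\mathsf c,y)$. The relation $XZ=qZX$ gives
\[
\mathsf{ab}=q\,\mathsf{ba},\qquad\mathsf{ca}=q\,\mathsf{ac},\qquad\mathsf{cb}=q\,\mathsf{bc}.
\]
The entry $(ij,kl)$ of $K_a(u)K_b(v)$ is $K_{ik}(u)K_{jl}(v)$. In $K_b(v)K_a(u)$ the same two factors appear in the opposite order. Put $x=u/v$ and $\eta=1-qx$. Using the three relations above, both sides of Eq.~(\ref{eq:LKK}) reduce to
{\small
\[
\begin{pmatrix}
\eta\,\mathsf a^2&\eta\,\mathsf{ab}&\eta\,\mathsf{ba}&\eta\,\mathsf b^2\\
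\eta v\,\mathsf{ca}&q(1-x)y\,\mathsf a+(1-q)u\,\mathsf{cb}&(1-q)y\,\mathsf a+(v-u)\,\mathsf{cb}&\eta y\,\mathsf b\\
\eta u\,\mathsf{ac}&(1-q)xy\,\mathsf a+(1-x)u\,\mathsf{cb}&(1-x)y\,\mathsf a+(1-q)u\,\mathsf{bc}&\eta y\,\mathsf b\\
\eta uv\,\mathsf c^2&\eta uy\,\mathsf c&\eta vy\,\mathsf c&\eta y^2
\end{pmatrix}.
\]}

\end{document}
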